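# Bounds on the number of iterations needed to traverse a region of non-convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper considers the cost of reaching a point where the Hessian of $f:\mathbb R^n\to\mathbb R$ has no eigenvalue below $-\delta$. We assume that $f$ is bounded below and has a Lipschitz Hessian, hold $n$ fixed and let $\delta\to0$. The classical bound is $O(\delta^{-3})$ iterations. We show that the best exponent for randomized methods is less than 3 in every dimension, by an amount which lies between two decaying exponentials in $n$. This remains true when every iteration includes a free, perfect search along a line, a trust-region path or a linearised steepest descent path. If an iteration may instead make $\delta^{-3\beta}$ evaluations at arbitrary points, the saving in the exponent is of order $\min(1,\beta/n)$, apart from the exponentially small term. Our lower bound has large absolute constants and is informative only for large $n$.

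Keywords: Non-convex optimization, curvilinear search, evaluation complexity, lower bounds, randomized methods.

## 1 Introduction and overview of the paper

Newton's method cannot be relied on until the search reaches a place where the objective function is convex. Bartholomew-Biggs, Beddiaf and Christianson [2] propose to get there by searching along approximations to the continuous steepest descent path, spending cheap function values on extrapolation in order to save expensive iterations. Their experiments are encouraging. They point out, however, that their convergence theory leaves open the question of most interest, namely whether such searches give an efficient passage out of a non-convex region. Here we ask how efficient *any* method can be at this task, and how much a curvilinear search can contribute in the worst case.

Suppose that the Hessian of $f$ is $L$-Lipschitz and that $f(0)-\inf f\le\Delta$. Call a point *$\delta$-convex* if the Hessian there has no eigenvalue below $-\delta$, and put

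$$N=\Delta L^2/\delta^3 .$$

Cubic regularization reaches a $\delta$-convex point in $O(N)$ iterations [14], and the exponent 3 is sharp for the standard regularization and trust-region methods [6]. For second-order stationary points a lower bound of order $\delta^{-3}$ is due to Arjevani et al. [1]; see also [7] for unrestricted randomized methods. These lower bounds let the dimension grow as $\delta\to0$. We keep $n$ fixed and prove three things.

1. A randomized method needs only $O(N^{1-\frac37(2/3)^{n-1}})$ evaluations on average (Theorem 3.1).
2. With $B\ge5^n$ evaluations per iteration, $1+125NB^{-2/n}$ iterations suffice (Theorem 3.2).
3. Let a randomized method make up to $N^\beta$ evaluations or perfect curvilinear searches per iteration, the curves coming from a fixed family of the kind specified in Section 2. Then it needs at least a constant times $N^{1-\kappa}$ iterations, where $\kappa=\max\{2e^{-n/6600},\,4200\beta/n\}$, whenever $\kappa<1$ and $N$ is large (Theorem 5.1 and Corollary 5.4).

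The third result is the main one. Taking $\beta=0$, we see that the optimal exponent of $\delta^{-1}$ is $3-e^{-\Theta(n)}$ for large $n$, with or without perfect searches. The lower bound imposes no condition on the gradient, so it also applies to second-order stationary points with any gradient tolerance.

Fixed dimension has mostly been studied for the problem of making the *gradient* small [4, 11, 16]. Ou, Paudice and Wang [15] and Zhou, Liu and Suzuki [19] have recently shown that the dimension-free exponent of gradient descent is already optimal in dimensions six and seven respectively. Our first result shows that convexity behaves differently, since no finite dimension makes the exponent 3 optimal. Their lower bounds do not settle our problem either, because a valley can hide its stationary points while being convex along its floor. Computational hardness of constrained second-order stationarity is treated in [12]. We know of no published method that improves on the exponent 3 in every fixed dimension, and of no published fixed-dimension lower bound that approaches it for our problem.

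Several ingredients have antecedents. The count of nearly critical points in Section 3 is a quantitative Sard argument in the manner of Yomdin [18]. Lower bounds which reveal hidden data one item at a time go back to Nemirovski [13] and were developed for non-convex problems in [5]. Nested rooms on many scales appear in [15]. Smoothing a minimum while keeping a direction of negative curvature is related to work of Diederich and Fornæss [8] in complex analysis.

We should be clear about the scope of these results. They concern the worst case in exact arithmetic, and so do not conflict with the experiments in [2]. The constants in our upper bounds grow rapidly with $n$, and the algorithms are not offered as practical codes. We have not tried to optimize the constants in the lower bound.

Section 2 defines the class of methods and Section 3 proves the upper bounds. Section 4 constructs functions whose convex points are hidden, and Section 5 shows that curvilinear searches cannot find them quickly. Section 6 gives our conclusions.

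## 2 Convex points and curvilinear searches

We write $g(x)$ and $G(x)$ for the gradient and Hessian of $f$, and $\lambda_1(x)\le\dots\le\lambda_n(x)$ for the eigenvalues of $G(x)$. Norms are Euclidean or spectral unless marked otherwise. Replacing $f(x)$ by $(L^2/\delta^3)f(\delta x/L)$ reduces the problem to the case $L=\delta=1$, which we assume from now on.

**Assumption 1:** $f$ is twice continuously differentiable, $\|G(x)-G(y)\|\le\|x-y\|$ for all $x,y$, and $f(0)-\inf f\le N$, where $N\ge1$ is known.

The task is to find a point with $\lambda_1(x)\ge-1$, which we simply call a *convex point*.

The methods in [2] search from $x$ along one of the curves $x+p(t)$, where

$$p(t)=-t(I+tG)^{-1}g\qquad\text{or}\qquad p(t)=-\int_0^te^{-sG}g\,ds. \tag{1}$$

The first is the trust-region path, used by Higham [10] and by the method Nimp1 of [2]. The second is Behrman's linearised steepest descent path [3]. We allow any family $\mathcal C$ of curves with the following properties. All cubes in this paper are axis-parallel and half-open.

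**Assumption 2:** There is a number $D$ such that

(i) each curve in $\mathcal C$ is a union of at most $D$ pieces along each of which every coordinate is monotone;

(ii) given any $s\ge2$ cubes, there are at most $s^D$ possibilities for the set of those cubes that a curve in $\mathcal C$ meets.

These conditions are unaffected by scaling. They hold for any family of parametrised curves described by a fixed formula in finitely many real parameters, using arithmetic operations, inequalities and the exponential function. Indeed, the real field with exponentiation is o-minimal [17]. In an o-minimal structure a definable family of functions of one variable has a uniformly bounded number of monotone pieces, and a definable relation has finite Vapnik–Chervonenkis dimension, which gives (ii) [9, Chapters 3 and 5]. In particular $\mathcal C$ may contain all lines, all rational curves of bounded degree and, through the eigenvalue decomposition of $G$, all the curves (1) for arbitrary $x$, $g$ and symmetric $G$.

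A *method of width $B$* is given $f$, $g$ and $G$ at the origin. In each iteration it names at most $B$ objects, each either a point or a curve in $\mathcal C$. Its choice may depend on earlier answers and on random numbers.

- For a point, it is told $f$, $g$ and $G$ there. We call this an *evaluation*.
- For a curve, it is told $f$, $g$ and $G$ at **every** point of the curve at which $f\le f(0)$.

It finally outputs a point, which need not have been evaluated.

One iteration of width 1 thus includes a perfect search along a curve, with unlimited interpolation and extrapolation. Algorithms 3 and 4 of [2] are methods of width 1, since they reject a trial point with $f>f(0)$ whatever its value may be.

We shall also need the *cubic step* for a function $F$ with 1-Lipschitz Hessian. This is a global minimizer $p$ of $\nabla F(y)^Tp+\frac12p^T\nabla^2F(y)p+\frac16\|p\|^3$. Except in the so-called hard case it lies on the first path in (1). Nesterov and Polyak [14] show that

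$$\nabla^2F(y)\succeq-\tfrac12\|p\|I,\qquad F(y+p)\le F(y)-\tfrac1{12}\|p\|^3,\qquad\|\nabla F(y+p)\|\le\|p\|^2. \tag{2}$$

## 3 Two methods which improve on the classical bound

Adding a linear term to $f$ does not change its convex points, but it does move the places where descent is slow. A random linear term makes those places rare, provided that the Hessian is not too large. Where the Hessian is large, the search is confined to a valley and we can recurse on the remaining directions.

Let $\theta=1/(2n)$, let $\sigma$ be a large parameter, and put $r_k=\sigma^{\frac72(3/2)^{k-1}}$ for $k=1,\dots,n$. Then

$$r_k^2=\sigma^7r_1\cdots r_{k-1}. \tag{3}$$

In the procedure below, $F$ is $f$ plus a known quadratic with Hessian $cI$, where $0\le c\le(n-k)\theta$. If $k<n$ it is called only at points with $\lambda_{k+1}(x)\ge4r_k$.

**Algorithm 1** (procedure Descend$(k,F,x)$)

- Set $r=r_k$ and let $V$ be spanned by eigenvectors of $G(x)$ for $\lambda_1,\dots,\lambda_k$.
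- Draw $a$ uniformly from the ball of radius $\theta r/4$ in $V$.
- Set $\tilde F(y)=F(y)+\frac\theta2\|y-x\|^2-a^T(y-x)$, and start from $y=x$.
- Repeat while $F(y)>F(x)-\theta r^2/4$:
  - if $\lambda_1(y)\ge-1$, stop the whole computation and output $y$;
  - else if $\lambda_{l+1}(y)\ge4r_l$ for some $1\le l<k$, replace $y$ by Descend$(l,\tilde F,y)$;
  - else replace $y$ by $y+p$, where $p$ is the cubic step for $\tilde F$, and evaluate $f$ there.
- Return $y$.

**Theorem 3.1:** Let Assumption 1 hold. For a suitable $\sigma$, depending on $n$ and $N$, the call Descend$(n,f,0)$ always stops at a convex point. Its expected number of evaluations is at most $C_nN^{1-\frac37(2/3)^{n-1}}$, where $C_n$ depends only on $n$.

*Proof.* Implied constants depend only on $n$, and $\sigma$ is at least a suitable constant. We show by induction on $k$ that a call at level $k$ makes $O(r_k^2/\sigma^3)$ cubic steps on average, including those in its subcalls.

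We have $\nabla^2\tilde F=G+cI$ with $0\le c\le\frac12$. A cubic step is taken only where $\lambda_1<-1$, so (2) gives $\|p\|>1$ and a decrease in $\tilde F$ of at least $1/12$. A subcall at level $l$ which returns decreases $\tilde F$ by at least $\theta r_l^2/4\ge1/12$. Hence $\tilde F(y)\le F(x)$ throughout.

If $\|y-x\|\ge r$, this inequality implies $F(y)\le F(x)-\theta r^2/4$. Thus every pass through the loop begins with

$$\|y-x\|<r,\qquad\tilde F(y)>F(x)-\theta r^2/2 .$$

The loop is therefore finite, and all passes but the last decrease $\tilde F$ by less than $\theta r^2/2$ in total. It follows that there are $O(r^2/\sigma^3)$ cubic steps with $\|p\|\ge\sigma$. It also follows that the sum of $r_l^2$ over all subcalls is at most $3r^2$. By induction, conditioning on the start of each subcall, their total expected cost is $O(r^2/\sigma^3)$.

It remains to count the *short* steps, those with $\|p\|<\sigma$. Put $\tau_1=\sigma$ and $\tau_{l+1}=r_l$. Say that $z$ is *slow for $a$* if

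$$\|z-x\|\le2r,\qquad\|\nabla\tilde F(z)\|\le\sigma^2,\qquad|\mu_l|\le5\tau_l\quad(l=1,\dots,k),$$

where $\mu_1\le\dots\le\mu_n$ are the eigenvalues of $\nabla^2\tilde F(z)$. By (2), the tests in the algorithm and the Lipschitz condition, every short step ends at a slow point. Note that $\nabla^2\tilde F$ does not depend on $a$.

Divide $V$ into cubes of side $\sigma$, using an orthonormal basis of $V$, and assign $z$ to the cube containing its projection. Only $O((r/\sigma)^k)$ cubes can receive slow points. Suppose that $z$ is slow for $a$, that $z'$ is slow for $a'$, and that both are assigned to one cube. Write $e=z'-z=e_V+e_W$, where $W=V^\perp$.

Let $\bar G$ be the average of $\nabla^2\tilde F$ on the segment from $z$ to $z'$. It is within $2r$ of $\nabla^2\tilde F(x)$, which preserves $V$ and $W$ and is at least $4rI$ on $W$. Since $a,a'\in V$, the $W$-component of $\bar Ge$ has norm at most $2\sigma^2$. Thus

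$$2\sigma^2\ge4r\|e_W\|-2r\|e\|\ge2r(\|e_W\|-\|e_V\|),$$

and so $\|e\|=O(\sigma)$. This has two consequences.

First, suppose $a=a'$. The trapezium rule gives

$$\tilde F(z')-\tilde F(z)=\tfrac12\big(\nabla\tilde F(z)+\nabla\tilde F(z')\big)^Te+O(\|e\|^3)=O(\sigma^3).$$

Each step gains at least $1/12$, so only $O(\sigma^3)$ short steps end in any one cube.

Second, for general $a'$ we have $a'-a=\nabla^2\tilde F(z)e+O(\sigma^2)$. Let $v_1,\dots,v_k$ be orthonormal eigenvectors for $\mu_1,\dots,\mu_k$, spanning $V'$. Then

$$|v_l^T(a'-a)|=O(\sigma\tau_l).$$

For a unit vector $v\in V'$ we have $\|\nabla^2\tilde F(x)v\|\le5\tau_k+2r\le3r$, so the $W$-component of $v$ has norm at most $3/4$. Hence the orthogonal projection from $V'$ to $V$, and therefore its adjoint from $V$ to $V'$, has all singular values at least $1/2$. Fixing $z$ and $a$, we conclude that the vectors $a'$ for which the cube receives a slow point lie in a set of $k$-dimensional volume $O(\sigma^k\tau_1\cdots\tau_k)$.

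Each cube therefore receives a slow point with probability $O((\sigma/r)^k\tau_1\cdots\tau_k)$. The expected number of such cubes is $O(\tau_1\cdots\tau_k)$, which is $O(r^2/\sigma^6)$ by (3). So the expected number of short steps is $O(r^2/\sigma^3)$, and the induction is complete.

Finally choose the least admissible $\sigma$ with $\theta r_n^2/4\ge2N$. By Assumption 1 the outermost call cannot return, so it stops at a convex point. Since $r_n^2=O(N)$ and $\sigma^3=(r_n^2)^{\frac37(2/3)^{n-1}}$, the bound follows. ∎

The second method uses many evaluations in each iteration.

**Theorem 3.2:** Let Assumption 1 hold and let $B\ge5^n$. A deterministic method of width $B$, using no curves, finds a convex point in at most $1+125NB^{-2/n}$ iterations.

*Proof.* Put $r=B^{1/n}/5\ge1$. The closed ball of radius $r$ about the current point $x$ can be covered by $(1+4r)^n\le B$ balls of radius $1/2$. Evaluate $f$ at their centres and stop if one of them is convex. Otherwise minimize the quadratic Taylor model on each small ball, and move to the point with the lowest model value.

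Let $y$ minimize $f(y)+\frac14\|y-x\|^2$ on the large ball. If $y$ is interior then $\lambda_1(y)\ge-\frac12$, and a centre within $1/2$ of $y$ is convex. If not, $f(y)\le f(x)-r^2/4$. The models have error at most $1/48$, so the move decreases $f$ by at least $r^2/4-1/24\ge r^2/5$. This can happen at most $5N/r^2$ times. ∎

## 4 Functions whose convex points are hidden

We now build a function which has negative curvature everywhere except near one hidden location, its *key*. Near that location we insert a deeper copy of the same kind of function, with a new key, and we repeat this many times. A deep insertion must be wide, because the Hessian is Lipschitz. The insertions are therefore organised in levels, so that only a few of them have to be deep.

### 4.1 Scales and keys

Fix $\beta\ge0$ and an integer $m\ge2$ with

$$n\ge108m+2000\beta(31/30)^{m-1}. \tag{4}$$

Let $q$ be a large integer. In Sections 4 and 5 implied constants may depend on $n$, $\beta$ and $D$, but not on $q$. For $k=1,\dots,m$ put

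$$K_k=q^{31^{k-1}30^{m-k}},\quad P_k=K_k^{15},\quad w_k=\frac{P_k}{10K_k},\quad\ell_k=K_k^2P_k,\quad R_k=5^knP_k^2,$$

$$d_k=53+\lceil31\beta(31/30)^{m-k}\rceil .$$

Then $P_{k+1}^2=K_kP_k^2$ and $R_{k+1}=5K_kR_k$. By (4) we have $2\sum d_k\le n$. We can therefore set aside two groups of $d_k$ coordinates for each $k$, all groups being disjoint. We call these the two *registers* of level $k$. Let $\pi_kx$ be the vector of all coordinates in registers of levels $1,\dots,k$.

Each level has a *shear* $\varphi_k$, a smooth function of $\pi_{k-1}x$ with values in $\mathbb R^{d_k}$ and with

$$\|\nabla^j\varphi_k\|=O(P_k/\ell_k^{\,j}),\qquad j=1,2,3. \tag{5}$$

We take $\varphi_1=0$ and $\varphi_m=0$. The others will be chosen in Section 5, where they serve to defeat curvilinear searches.

A *key* of level $k$ consists of one of the two registers, say $u$, and a vector $\nu\in10w_k\{1,\dots,K_k\}^{d_k}$. Its *slot* is the first component of $\nu/(10w_k)$. The *offset* of $x$ from the key is

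$$z=u-\varphi_k(\pi_{k-1}x)-\nu,$$

with each component reduced modulo $P_k$ to $[-P_k/2,P_k/2)$. The *room* $U(\nu)$ is the set where $\|z\|_\infty\le3w_k$, and the *core* is the set where $\|z\|_\infty\le w_k$. For large $q$, no unit cube meets the rooms of two different keys in the same register.

Dropping the subscript $k$, let $\gamma$ be the even, $P$-periodic function with maximum zero and

$$\gamma''(t)=-4+\frac{4P}w\Big(1-\frac{|t|}w\Big)_+\qquad(|t|\le P/2).$$

It exists because the right-hand side has mean zero. It satisfies $|\gamma'|\le2P$ and $-P^2\le\gamma\le0$. The *guide* of a key is the function $\sum_i\gamma(z_i)$.

By (5) the guide has gradient $O(P)$, Hessian $O(K)$ and Hessian Lipschitz constant $O(K^2/P)$. Outside the core, its second derivative along some coordinate of the key's register is $-4$.

### 4.2 Blocks

We join functions by the smoothed minimum

$$S(A,E)=\min(A,E)-\frac\omega6\rho^3,\qquad\rho=\Big(1-\frac{|A-E|}\omega\Big)_+,$$

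where $\omega>0$. As a function of two real variables this is twice continuously differentiable with Lipschitz Hessian. Where $A\le E$,

$$\nabla S=(1-\tfrac12\rho^2)\nabla A+\tfrac12\rho^2\nabla E, \tag{6}$$

$$\nabla^2S=(1-\tfrac12\rho^2)\nabla^2A+\tfrac12\rho^2\nabla^2E-\frac\rho\omega\nabla(A-E)\nabla(A-E)^T, \tag{7}$$

and the same formulae hold with $A$ and $E$ exchanged where $E\le A$.

A *block* of level 1 with key $\nu$ is the guide of $\nu$.

To define a block of level $k+1$ with key $\nu$, write $K,P,w,R$ for the parameters of level $k$ and put $\omega=P^2/K^4$. Take blocks $h_1,\dots,h_K$ of level $k$, such that the key $\nu_j$ of $h_j$ has slot $j$ and the keys use the two registers alternately. Let $\nu_{K+1}=\nu$, and let $h_{K+1}$ be its guide.

On $U(\nu_j)$, with $z$ the offset from $\nu_j$, put

$$b_j=5KR\sum_i\Big(\frac{|z_i|}w-1\Big)_+^3,\qquad E_j=b_j+h_{j+1}-3jR .$$

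Starting from $F_1=h_1$, define for $j=1,\dots,K$

$$F_{j+1}=\begin{cases}S(F_j,E_j)&\text{on }U(\nu_j),\\F_j&\text{elsewhere.}\end{cases} \tag{8}$$

The new block is $F_{K+1}$.

**Lemma 4.1:** For large $q$, every block $h$ of level $k$ is twice continuously differentiable and has the following properties.

(a) It depends only on $\pi_{k-1}x$ and the register $u$ of its key. Also $-R_k\le h\le0$ and $|\partial h/\partial u_i|\le2P_k$.

(b) $\|\nabla h\|=O(K_k^2P_k)$, $\nabla^2h\preceq O(K_k^3)I$ and $\|\nabla^2h\|=O(K_k^8)$. The Lipschitz constant of $\nabla^2h$ is $O(1/q)$.

(c) Outside the core of its key, $\nabla^2h$ has an eigenvalue at most $-4+O(1/q)$.

*Proof.* Guides have these properties. We pass from level $k$ to level $k+1$, using the notation of (8).

*Values.* We have $S\le\min(A,E)$ and $S\ge\min(A,E)-\omega$. Induction on $j$ gives

$$-3jR+2R-j\omega\le F_j\le0\qquad(j\le K). \tag{9}$$

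Since $h_{K+1}\ge-nP_{k+1}^2\ge-KR$, we also have $-5KR\le F_{K+1}\le0$.

If $2w\le\|z\|_\infty\le3w$, then $b_j\ge5KR$ and so $E_j\ge\omega\ge F_j+\omega$. The two formulae in (8) therefore agree near the boundary of the room, and $F_{j+1}$ is twice continuously differentiable. The register of $\nu$ enters only through $h_{K+1}$, so (6) completes the proof of (a).

*Derivatives.* By (5), the function $b_j$ has gradient $O(K^2P)$, Hessian $O(K^3)$ and Hessian Lipschitz constant $O(K^4/P)$. So $h_1$ and all the $E_j$ satisfy the bounds in (b) for level $k$. This includes $E_K$, because $P_{k+1}=K^{1/2}P$ and $K_{k+1}\le K^2$.

A point lies in at most two of the closed sets $U(\nu_1),\dots,U(\nu_K)$, one for each register. Locally, therefore, $S$ is applied at most twice. By (6) and (7) it preserves the bound on the gradient and the upper bound on the Hessian. It increases the norm of the Hessian by at most $O((K^2P)^2/\omega)=O(K^8)$. Differentiating (7) shows that it increases the local Lipschitz constant of the Hessian by at most

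$$O\Big(\frac{K^2P\cdot K^8}\omega+\frac{(K^2P)^3}{\omega^2}\Big)=O(K^{14}/P)=O(1/q).$$

This proves (b).

*Curvature of $E_j$.* Let $u$ be the register of $\nu_j$, and let $x\in U(\nu_j)$ lie outside the core of $\nu_{j+1}$. There is a unit vector $v$, with no component in $u$, along which $h_{j+1}$ has second derivative at most $-4+O(1/q)$. For $j<K$ this holds because $h_{j+1}$ does not depend on $u$. For $j=K$ we take a coordinate vector of level $k+1$.

Form $v'$ by giving $v$ a component in $u$ equal to the derivative of $\varphi_k$ along $v$. For $j=K$ this component is zero. In either case the second derivative of $h_{j+1}$ is the same along $v'$ as along $v$, and $\|v'\|^2=1+O(K^{-4})$.

The offset from $\nu_j$ has zero first derivative along $v'$. Hence the second derivative of $b_j$ along $v'$ is $O(K^2P\cdot P/\ell_k^2)=O(K^{-2})$. It follows that $\nabla^2E_j(x)$ has an eigenvalue at most $-4+O(1/q)$.

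*Steepness where the functions meet.* Suppose $x\in U(\nu_j)$ and $E_j\ge F_j-\omega$. Then (9) gives $b_j\ge R$. In particular $x$ is outside the core of $\nu_j$. Moreover, for some $i$ we have $(|z_i|/w-1)^3\ge1/(5Kn)$, so that $|\partial b_j/\partial u_i|$ is at least a positive constant times $K^{4/3}P$.

No earlier room in the register $u$ contains $x$. By (6) and (a), it follows that $|\partial F_j/\partial u_i|\le2P$. Also $|\partial h_{j+1}/\partial u_i|\le2P$. For $j=K$ this last derivative arises only through the shear and is $O(P_{k+1}/K_{k+1}^2)$. For large $q$ we obtain

$$|\partial(E_j-F_j)/\partial u_i|\ge KP. \tag{10}$$

*Curvature of $F_{j+1}$.* We show by induction on $j$ that $F_j$ has property (c) outside the core of $\nu_j$. Let $x$ lie outside the core of $\nu_{j+1}$. If $x\notin U(\nu_j)$, then $F_{j+1}=F_j$ near $x$, and the bound carries over unchanged. Otherwise there are two cases.

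If $\rho\ge K^{-2}$, then (7) and (10) give

$$\partial^2F_{j+1}/\partial u_i^2\le O(K^3)-K^{-2}(KP)^2/\omega=O(K^3)-K^4\le-4 .$$

If $\rho<K^{-2}$, let $A$ be the smaller of $F_j$ and $E_j$ at $x$. By (7),

$$\nabla^2F_{j+1}\preceq(1-\tfrac12\rho^2)\nabla^2A+O(1/K)I .$$

If $A=E_j$, we have already shown that $\nabla^2A$ has an eigenvalue at most $-4+O(1/q)$. If $A=F_j$, then $x$ is outside the core of $\nu_j$ and the induction hypothesis says the same.

The bound thus deteriorates by $O(1/q)$ in each room that contains $x$. There are at most two such rooms, so (c) follows. ∎

## 5 A lower bound for methods with curvilinear searches

**Theorem 5.1:** Let $\mathcal C$ satisfy Assumption 2, and let $\beta\ge0$ and $m\ge2$ satisfy (4). There is a constant $c>0$, depending only on $n$, $\beta$ and $D$, such that the following holds for all sufficiently large $N$. Suppose that a method of width $B\le N^\beta$ outputs a convex point within $T$ iterations, with probability at least $1/2$, for every $f$ satisfying Assumption 1. Then

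$$T\ge cN^{1-(30/31)^{m-1}}.$$

Choose the largest $q$ with $R_m\le N$. For large $N$ we have $N\le2R_m\le K_m^{31}$, and hence

$$K_k^{\,d_k-1}\ge BK_k^{52}\qquad(k=1,\dots,m). \tag{11}$$

The proof has two parts. A long curve could pass through every room of a low level, and so we first choose the shears to limit what it can see. We then show that the blocks must be dealt with one after another.

### 5.1 Choosing the shears

Let $\Omega=[-\ell_m,\ell_m)^n$. A *$k$-probe* is either a single point of $\mathbb R^n$ or a set

$$\{x\in\Gamma\cap\Omega:\ \pi_{k-1}x\in Q\},$$

where $\Gamma\in\mathcal C$ and $Q$ is a cube of the standard grid of side $\ell_k$. For $k=1$ there is no condition involving $Q$. A *cell* is a cube of the standard unit grid.

By Assumption 2(i), if $X$ is a $(k+1)$-probe then $\pi_kX$ meets $O(\ell_{k+1})$ cells. Note that $\ell_{k+1}=K_k^{527/30}=o(K_k^{18})$.

**Lemma 5.2:** There is a constant $J$ such that, for large $q$, shears satisfying (5) can be chosen with the following property. For every $k<m$, every $(k+1)$-probe $X$ and every key $\nu$ of level $k$, the set $X\cap U(\nu)$ is covered by $J$ $k$-probes.

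*Proof.* The claim is immediate if $k=1$ or if $X$ is a point. Let $1<k<m$, drop the subscript $k$, and write $y=\pi_{k-1}x\in\mathbb R^s$.

Take a smooth function $\chi$ which equals 1 on $[0,1]^s$ and is supported in $(-1,2)^s$. Put

$$\varphi(y)=\sum_{j\in\mathbb Z^s}\xi_j\,\chi(y/\ell-j),$$

where the $\xi_j$ are independent and uniform on $[0,P]^d$. Then (5) always holds. Let $Q_j=\ell(j+[0,1)^s)$.

Fix $X$, $\nu$ and a congruence class of indices $j$ modulo 2. Condition on the $\xi_j$ outside this class. For $j$ in the class, the restriction of $\varphi$ to $Q_j$ is then $\xi_j$ plus a fixed function.

Consider a cell which meets $\pi_kX$ and lies over $Q_j$. Each component of $u-\varphi(y)$ varies by at most 2 on it. So the cell meets $\pi_kU(\nu)$ with probability at most $((6w+2)/P)^d\le K^{-d}$.

Say that $Q_j$ is *hit* if this happens for some such cell. Within the class these events are independent, and their probabilities sum to at most $O(\ell_{k+1})K^{-d}\le1/q$. The probability that $J'$ or more cubes of the class are hit is therefore at most $q^{-J'}$.

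These events depend on $X$ only through the set of cells that $\pi_kX$ meets. That set is determined by the cube defining $X$ and by the cells of $\Omega$ that $\Gamma$ meets. By Assumption 2(ii) there are only $q^{O(1)}$ possibilities. There are also only $q^{O(1)}$ keys and at most $2^n$ classes.

For a large enough constant $J'$, some choice of the $\xi_j$ avoids all the bad events. Then $\pi_{k-1}(X\cap U(\nu))$ lies in at most $J=2^nJ'$ of the cubes $Q_j$, as required. ∎

We fix these shears, and allow the method to know them.

### 5.2 Finding the key of a random block

A *random block* of level $k$, with a prescribed register and slot, is drawn as follows. The other $d_k-1$ components of its key are independent and uniform. Its constituent blocks are drawn independently in the same way. By (11), any given key is the right one with probability at most $1/(BK_k^{52})$.

Consider this *game of level $k$*. In each round a player, using earlier answers and private random numbers, chooses

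- at most $B_k=2^nJ^{m-k}B$ $k$-probes, and
- a list of at most $BK_k^{18}$ keys.

The player is then told the value, gradient and Hessian of the block at every point of the probes. The player wins when a list contains the key of the block.

Put $t_1=1$ and $t_{k+1}=\lfloor K_k/4\rfloor t_k$, so that $t_{k+1}\le P_{k+1}^2=K_k^{31}$.

**Lemma 5.3:** For large $q$, no player wins the game of level $k$ within $t_k$ rounds with probability greater than $1/4$.

*Proof.* For $k=1$ the first list is independent of the key, and the probability is at most $K_1^{-34}$. Assume the result for level $k$. Fix a player at level $k+1$, and use the notation of (8).

Say that a probe *touches* a key of level $k$ if it meets its room. A cell meets at most one room in each register. Hence the probes of one round touch at most $O(B_{k+1}\ell_{k+1})\le BK^{18}$ keys of level $k$, and the player can compute which these are.

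Run the player in a modified game with a counter $j$, initially 1. In each round, after the player has made its choices, increase $j$ by one if $j\le K$ and some probe touches $\nu_j$. Then answer the probes using $F_j$ in place of $F_{K+1}$.

Call a round which begins with counter $j\le K$ *lucky* if a probe touches some $\nu_i$ with $j<i\le K$, or if the list contains $\nu_{K+1}$.

In a round which is not lucky, the probes miss every room $U(\nu_i)$, $i\le K$, whose index is at least the updated counter. By (8) the answers are then those of $F_{K+1}$. So the two games coincide until the first lucky round.

In the modified game, choices made while the counter is below $i$ are determined by the player's random numbers and by $h_1,\dots,h_{i-1}$. These are independent of $\nu_i$. The probability of a lucky round among the first $t_{k+1}$ is therefore at most

$$t_{k+1}\big(K\cdot K^{-34}+K_{k+1}^{-34}\big)\le2K^{-2}. \tag{12}$$

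Let $a_j$ be the round in which the counter passes from $j$ to $j+1$, with $a_j=\infty$ if it never does. Fix $j$ with $2\le j\le K$. Condition on the player's random numbers and on $h_1,\dots,h_{j-1}$ with their keys. These determine $a_{j-1}$ and the choices made up to and including that round.

If $a_{j-1}$ is finite, the answers from that round until just before round $a_j$ come from $F_j$. By (8), this function involves $h_j$ only on $U(\nu_{j-1})$, and there in a known way. A player of level $k$, facing the random block $h_j$, can therefore simulate these rounds as follows.

- Each probe $X$ is replaced by the $J$ probes of Lemma 5.2 which cover $X\cap U(\nu_{j-1})$. This uses at most $JB_{k+1}=B_k$ probes.
- The list consists of the keys of level $k$ touched by the original probes.

This player wins no later than its round $a_j-a_{j-1}+1$. By the induction hypothesis,

$$a_j\ge a_{j-1}+t_k \tag{13}$$

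has conditional probability at least $3/4$. We count (13) as true when $a_{j-1}=\infty$.

The event (13) is determined by the random numbers and by $h_1,\dots,h_j$ with their keys. By the Azuma–Hoeffding inequality it holds for at least half of the $K-1$ indices, except with probability $e^{-(K-1)/8}$. In that case $a_K>t_{k+1}$.

Without a lucky round the player cannot win until after round $a_K$. The probability of winning within $t_{k+1}$ rounds is thus at most $2K^{-2}+e^{-(K-1)/8}\le1/4$. ∎

### 5.3 Completion of the proof

Let $h$ be a random block of level $m$, with any fixed register and slot, and put

$$f(x)=h(x)+\tfrac12\|x\|^2 .$$

For large $q$, Lemma 4.1 shows that $f$ satisfies Assumption 1 and that all its convex points lie in the core of the key of $h$. Moreover $f(x)\le f(0)$ implies $\|x\|^2\le2R_m$, and hence $x\in\Omega$.

For each curve $\Gamma\in\mathcal C$, the set $\Gamma\cap\Omega$ is a union of at most $2^n$ $m$-probes. A player of level $m$ can therefore probe the origin in its first round and simulate the method in the next $T$ rounds. In round $T+2$ it lists the key, in the given register, whose room contains the output, if there is one.

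This player wins with probability at least $1/2$. By Lemma 5.3 we must have $T+2>t_m$. Finally

$$t_m\ge8^{-m}K_1\cdots K_{m-1}=8^{-m}\,\frac{P_m^2}{P_1^2}=8^{-m}\,(P_m^2)^{1-(30/31)^{m-1}},$$

and $P_m^2$ is within a constant factor of $N$. This proves Theorem 5.1. ∎

**Note** The functions used in this proof are coercive. By Lemma 4.1(b) they also satisfy $\|G\|\le N^{1/3}$ for large $N$, which is $(\Delta L^2)^{1/3}$ in the original units. So the lower bound survives the assumption, made in [2], that the Hessian is bounded, provided that the bound is at least $(\Delta L^2)^{1/3}$.

We can now put the bounds together. Let $I(N,B)$ be the least number of iterations in which some method of width $B$ succeeds with probability at least $1/2$ on every function satisfying Assumption 1.

**Corollary 5.4:** Fix $n$, $\beta\ge0$ and a family $\mathcal C$ satisfying Assumption 2, possibly empty. Put

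$$\kappa_-=\min\Big\{1,\ \max\Big\{\frac37\Big(\frac23\Big)^{n-1},\ \frac{2\beta}n\Big\}\Big\},\qquad\kappa_+=\max\Big\{2e^{-n/6600},\ \frac{4200\beta}n\Big\}.$$

There are positive constants $c$ and $C$, independent of $N$, such that for large $N$

$$cN^{1-\kappa_+}\le1+I\big(N,\lfloor N^\beta\rfloor\big)\le CN^{1-\kappa_-}.$$

*Proof.* The upper bound follows from Theorem 3.1, Markov's inequality and Theorem 3.2.

The lower bound is trivial if $\kappa_+\ge1$. Otherwise take the largest $m$ for which each term on the right of (4) is at most $n/2$. Since $\kappa_+<1$, we have $m\ge2$. By maximality, either $108(m+1)>n/2$ or $2000\beta(31/30)^m>n/2$. In both cases $(30/31)^{m-1}\le\kappa_+$, and Theorem 5.1 applies. ∎

## 6 Conclusions

We have treated the passage from a non-convex region to a nearly convex point as a problem in its own right, for functions which are bounded below and have a Lipschitz Hessian. In fixed dimension the classical $\delta^{-3}$ bound can always be improved by a randomized method, but the saving in the exponent decays exponentially with $n$.

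A perfect search along either curve considered in [2], or along curves from any family satisfying Assumption 2, leaves that conclusion unchanged. Polynomially many evaluations spread over a ball do change it, giving a saving of order $1/n$. Any larger advantage of curvilinear searches in practice must therefore come from properties of the objective beyond these standard assumptions.

The rates of decay in our two bounds are far apart, and the true rate remains to be found. It would also be worthwhile to determine the exact exponents in low dimensions, where our lower bound says nothing.

## References

[1] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, A. Sekhari and K. Sridharan. Second-order information in non-convex stochastic optimization: power and limitations. arXiv:2006.13476, 2020.

[2] M. Bartholomew-Biggs, S. Beddiaf and B. Christianson. A comparison of methods for traversing regions of non-convexity in optimization problems. Preprint, September 2019.

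[3] W. Behrman. *An Efficient Gradient Flow Method for Unconstrained Optimization*. PhD thesis, Stanford University, 1998.

[4] S. Bubeck and D. Mikulincer. How to trap a gradient flow. arXiv:2001.02968, 2020.

[5] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120, 2020.

[6] C. Cartis, N. I. M. Gould and Ph. L. Toint. Complexity bounds for second-order optimality in unconstrained optimization. *Journal of Complexity*, 28(1):93–108, 2012.

[7] Q. Chen, W. Wu, H. Zhang, C. Zhang, C. Zheng, C. Fang, H. Li and Z. Lin. Matching complexity for second-order stationary point with sample reuse. arXiv:2610.16832, 2026.

[8] K. Diederich and J. E. Fornæss. Smoothing q-convex functions and vanishing theorems. *Inventiones Mathematicae*, 82:291–305, 1985.

[9] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

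[10] D. J. Higham. Trust region algorithms and timestep selection. *SIAM Journal on Numerical Analysis*, 37(1):194–210, 1999.

[11] A. Hollender and M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. arXiv:2310.09157, 2023.

[12] A. Kontogiannis, I. Panageas and V. Pollatos. The computational complexity of avoiding strict saddle points in constrained optimization. arXiv:2604.02285, 2026.

[13] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10(4):451–463, 1994.

[14] Yu. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. *Mathematical Programming*, 108:177–205, 2006.

[15] W. Ou, A. Paudice and X. Wang. Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959.

[16] Y. Sun and C. Bao. Deterministic query complexity for box-constrained first-order stationarity in fixed dimension with an exact second-order oracle. arXiv:2612.44190.

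[17] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society*, 9(4):1051–1094, 1996.

[18] Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Mathematische Annalen*, 264:495–515, 1983.

[19] H. Zhou, C. Liu and T. Suzuki. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689, 2026.
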